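# NECESSARY AND SUFFICIENT CONDITIONS FOR A BAYESIAN METHOD TO BE SCALE INVARIANT IN LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine when the Bayesian solution of a linear inverse problem with Gaussian noise is independent of the unit of measurement. Mohammad-Djafari and Idier gave two sufficient conditions: a scale invariant posterior law and a homogeneous cost function. We prove a converse for convex even costs satisfying a doubling condition. If the log-prior is not quadratic, their condition on the posterior law is *necessary*, however the prior and the noise level are retuned. Their condition on the cost is not necessary. For any prior with no Gaussian direction, the exact condition is that the cost be a *direct sum of powers of norms*. For costs of comparable size in all directions, the exact condition is homogeneity, for every non-quadratic log-prior. A single prior is enough to force these conclusions, and no parametric form of the prior or smoothness of the cost is assumed.

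## 1. Introduction

Image restoration, tomography and Fourier synthesis all lead, after discretization, to the estimation of $x\in\mathbb R^n$ from
$$y=Ax+b,\tag{1}$$
where $A$ describes the instrument and $b$ is the noise. A Bayesian solution depends on hyperparameters $\theta$ and is usually nonlinear in $y$. A change of unit $y\mapsto ky$ should nevertheless multiply it by $k$, once $\theta_1$ is replaced by a suitable $\theta_k$.

Mohammad-Djafari and Idier [1] proved that this is so when the posterior law and the cost function satisfy
$$p(kx\,|\,ky;\theta_k)=k^{-n}p(x\,|\,y;\theta_1),\qquad C(kz,kx)=a_k+b_kC(z,x).\tag{2}$$
They then described the exponential priors which give the first identity, a problem related to Ferguson's work [3]. Brette, Idier and Mohammad-Djafari [2] extended this description to Markov fields, including those of Bouman and Sauer [4]. In [1, 2] the conditions (2) are only shown to be sufficient. Since the user sees the estimate and not the posterior law, other invariant methods might exist.

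The closest converse results known to us are of three kinds.

- For *linearity*, a stronger property, Barnes, Dytso, Liu and Poor [5, 6] showed that with $A=I$ and cost $\sum_j|z_j-x_j|^p$ the prior must be Gaussian if $1\le p\le2$, and need not be if $p>2$.
- Rukhin [7] described scalar models whose Bayesian estimator is the same for *all* even costs.
- Nolde and Ziegel [8] and Fissler and Ziegel [9] found the homogeneous costs which produce a *given* functional, such as a quantile or a vector of moments, on a large class of laws.

Here the estimator and the cost are both unknown, and only the posterior laws of one prior are available. Section 2 fixes the setting and recalls the Gaussian case. Section 3 gives the theorem and some special cases, and section 4 its practical consequences. Necessity is proved in the appendix.

## 2. General Bayesian setting

A Bayesian method has three ingredients.

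- **The noise** is $\mathcal N(0,\sigma^2I)$, with $\sigma>0$.

- **The prior** is $\pi=e^{\ell}$ on a fixed connected open cone $\Omega$, such as $\mathbb R^n$ or the positive orthant, and is zero elsewhere. It may be improper, but it is *tempered*: $\int(1+|x|)^{-M}\pi\,dx<\infty$ for some $M$. The function $\ell$ is locally Hölder, differentiable almost everywhere, and in $W^{1,1}_{\rm loc}(\Omega)$. Every locally Lipschitz $\ell$ has these three properties.

- **The cost** is $C(z,x)=\rho(z-x)$. The function $\rho$ is finite, convex and even, it is zero at $0$ and positive elsewhere, and for some $P$ it satisfies the doubling condition
$$\rho(tu)\le t^P\rho(u)\qquad(t\ge1).\tag{3}$$

For $\theta=(\sigma,\pi)$, let $\widehat X(y;\theta)$ be the set of minimizers of $z\mapsto\int\rho(z-x)p(x|y;\theta)\,dx$. We take it to be empty if the posterior is improper or the integral is infinite. It is never empty when $A$ is invertible.

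We call $\rho$ *balanced* if $\rho(u)/\rho(u')$ is bounded over all pairs with $|u|=|u'|>0$. Examples are $\sum_j\varphi(u_j)$ and $\varphi(\|u\|)$, where $\varphi$ is $|s|^p$ with $p\ge1$, Huber's function or $\ln\cosh s$.

A *quadratic* is a polynomial of degree at most two. A vector $w\ne0$ is a *Gaussian direction* of $\pi$ if $\partial_w^3\ell=0$ on $\Omega$ in the sense of distributions.

Consider first a Gaussian prior on $\mathbb R^n$. The posterior is symmetric, so every cost above gives the posterior mean. This mean is unchanged when $(\sigma^2,\pi)$ is replaced by $(\sigma^2/\alpha,\pi^\alpha)$. Neither condition in (2) is then necessary, and a converse has to exclude this case.

## 3. Characterization of scale invariant Bayesian estimators

Let $\theta_k=(\sigma_k,\pi_k)$, $k>0$, be the settings used at the different scales. As in [1], they do not depend on the instrument or the data, and the cost is the same at all scales. Nothing is assumed about the map $k\mapsto\theta_k$.

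We call the method *scale invariant* if

> for every invertible $A$ and every $y$, there is a $z$ such that $kz\in\widehat X(ky;\theta_k)$ for all $k>0$.

This holds in particular if some choice of minimizers satisfies $\widehat x(ky;\theta_k)=k\,\widehat x(y;\theta_1)$. We compare this property with two conditions.

**(H1)** For all $k$, $\ \sigma_k=k\sigma_1$ and $\pi_k(x)\propto\pi_1(x/k)$.

**(H2)** There are a decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_r$, norms $N_j$ on $V_j$ and exponents $1\le p_1<\dots<p_r$ such that
$$\rho(u_1+\dots+u_r)=\sum_{j=1}^rN_j(u_j)^{p_j}\qquad(u_j\in V_j).$$

Condition (H1) is equivalent to the first identity of (2) for all $A$. For our costs, the second identity of (2) is the case $r=1$ of (H2).

**Theorem:**

(a) *If* (H1) *and* (H2) *hold, then $\widehat X(ky;\theta_k)=k\widehat X(y;\theta_1)$ for all $k$, all $y$, and all matrices $A$ of any size and rank.*

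*Conversely, suppose that the method is scale invariant and that $\ln\pi_1$ is not quadratic on $\Omega$. Then:*

(b) (H1) *holds;*

(c) *if $\rho$ is balanced,* (H2) *holds with $r=1$;*

(d) *if $\pi_1$ has no Gaussian direction,* (H2) *holds.*

*Thus, for a prior with no Gaussian direction, or for a balanced cost and a non-quadratic log-prior, the method is scale invariant if and only if* (H1) *and* (H2) *hold.*

**Proof:** Under (H1), the posterior at scale $k$ is the image of the posterior at scale $1$ under $x\mapsto kx$. Under (H2), the mean cost of the estimate $kz$ is therefore
$$\sum_jk^{p_j}\int N_j(z_j-x_j)^{p_j}\,p(x|y;\theta_1)\,dx .$$
Each term is minimized separately, so the minimizing $z$ do not depend on $k$. This proves (a). Parts (b), (c) and (d) are proved in sections A.3, A.5 and A.6. ∎

We now give some special cases.

**Independent pixels:** Let $\ell=-\sum_j\varphi(x_j)$ on $\mathbb R^n$ or on the orthant. Since $\partial_w^3\ell=-\sum_jw_j^3\varphi'''(x_j)$, there is no Gaussian direction unless $\varphi$ is a polynomial of degree at most three. The equivalence therefore holds, for every cost of section 2, with Laplace, Student, lognormal and entropic priors, and with Gamma priors of shape different from one. On $\mathbb R^n$ a cubic $\varphi$ does not give a tempered prior, so the Gaussian is the only exception among these priors when they are proper.

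**Markov fields:** A field defined through pixel differences has the constant image as a Gaussian direction. Parts (b) and (c) still apply to it, unless its energy is quadratic. This includes the total variation prior.

**No retuning:** Let $\Omega=\mathbb R^n$. If a scale invariant method has $\sigma_k\ne k\sigma_1$ for even one $k$, in particular if $\theta_k=\theta_1$, then $\ell$ is quadratic by (b). For invertible $A$ its estimator is then affine.

**A single instrument:** The definition cannot be restricted to one matrix. For $n=1$, $A=1$ and $\rho=|u|^4$, some priors proportional to $e^{-cx^2}(1+\frac12\cos\omega x)$, $\omega\ne0$, give a linear estimator [5, Theorem 12]. For this $A$ it is invariant with $\theta_k=\theta_1$, although (H1) fails.

**The MAP estimator:** The mode is unchanged when the posterior is raised to a power. Hence $\sigma_k=k\sigma_1/\sqrt{\alpha_k}$ and $\pi_k=\pi_1(\cdot/k)^{\alpha_k}$ give an invariant MAP method for any $\alpha_k>0$. By (b), none of our costs has this freedom when $\ell$ is not quadratic.

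## 4. Resulting method

In the cases where the equivalence holds, every scale invariant method is obtained as follows.

- Choose a family of priors containing the dilates of $\pi_1$. For the exponential and Markov families of [1, 2], this is the functional equation solved there. That equation is thus forced by the invariance of the estimator alone.
- Split the object space into one or more complementary subspaces, and penalize the error in each by a power of a norm. Huber's cost with a fixed threshold is excluded, and so is $\|u\|_1+\|u\|_2^2$.
- When the data are multiplied by $k$, dilate both the prior and the noise by $k$.

## 5. Conclusions

Outside the quadratic case, a scale invariant estimator requires a scale invariant posterior law, and under (c) or (d) it also fixes the form of the cost. One case is only partly settled: when the prior has a Gaussian direction and the cost is not balanced, we prove that (H1) is necessary but do not know whether (H2) is. We have not treated quadratic log-priors on a cone other than $\mathbb R^n$, non-Gaussian noise, or costs outside the class of section 2.

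## Appendix: Necessity

### A.1 Notation

Write $V=\mathbb R^n$, and let $\mathbb B$ be its unit ball. The letters $c,C$ denote positive constants. Let $\mathcal C$ be the cone of finite convex even functions with $\phi(0)=0$ which satisfy (3). They obey
$$t\phi(u)\le\phi(tu)\le t^P\phi(u)\quad(t\ge1),\qquad\phi(u+v)\le2^P[\phi(u)+\phi(v)].\tag{A.1}$$
The zero set $\ker\phi$ is a subspace along which $\phi$ is constant. We call $\phi$ *definite* if $\ker\phi=0$. A homogeneous element of $\mathcal C$ is a power of a seminorm.

The elements bounded by a given constant on $\mathbb B$ form a compact set for locally uniform convergence. They and their gradients have a common polynomial bound, and their convergence implies that of their gradients almost everywhere.

If $\phi$ is definite and $t>0$, John's theorem gives a matrix $B$ with $B\mathbb B\subset\{\phi\le t\}\subset\sqrt n\,B\mathbb B$. We call it a *John matrix*. The functions $\phi(B\,\cdot)/t$ have cluster points, all of them definite.

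A *$\phi$-centre* of a positive measure $\mu$ is a minimizer of $z\mapsto\int\phi(z-u)\,d\mu(u)$. By (A.1), any centre $z$ satisfies
$$\phi(z)\,\mu(V)\le2^{P+1}\int\phi\,d\mu.\tag{A.2}$$
For signed densities, $g=o(\delta)$ means $\int(1+|u|)^L|g|\,du=o(\delta)$ for every $L$. We put
$$\Delta_\phi(u;z)=\tfrac12[\phi(u+z)+\phi(u-z)]-\phi(u)\ge0 .$$

Let $\ell=\ln\pi_1$, $\ell_k(x)=\ln\pi_k(kx)$ and $\alpha_k=k^2\sigma_1^2/\sigma_k^2$. Up to a constant, $|y-Ax|^2/2\sigma_1^2$ ranges over all strictly convex quadratics. Scale invariance therefore says:

**(S)** *For every strictly convex quadratic $q$, there is one point which is, for every $k$, a $\rho(k\,\cdot)$-centre of $e^{\ell_k-\alpha_kq}$.*

### A.2 Nearly Gaussian laws

In the next two lemmas $G\sim\mathcal N(0,\Sigma)$ is nondegenerate, with density $\gamma$. For $\phi\in\mathcal C$, let $H$ be the Hessian of $z\mapsto E\phi(z-G)$ at $0$. Then
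$$\phi(v)>0\ \Longrightarrow\ v^tHv>0.\tag{A.3}$$
Indeed, $\partial_v^2\phi$ is a nonnegative measure. If it vanished, $\phi$ would be affine on $\mathbb Rv$, and so zero there.

**Lemma 1:** *Let $\phi_m\to\phi$ in $\mathcal C$ with $\phi$ definite, let $f$ be continuous with polynomial growth, and let $\delta_m\to0^+$. If $z_m$ is a $\phi_m$-centre of a density $(1+\delta_mf)\gamma+o(\delta_m)$, then*
$$z_m/\delta_m\to Z(\phi,\Sigma,f):=H^{-1}E[f(G)\nabla\phi(G)].$$

**Proof:** The convex mean costs converge to $E\phi(z-G)$, whose only minimizer is $0$. Hence $z_m\to0$. The first order condition is
$$0=E\nabla\phi_m(z_m-G)+\delta_mE[f(G)\nabla\phi_m(z_m-G)]+o(\delta_m).$$
The first term is $(H+o(1))z_m$, and the second expectation tends to $-E[f(G)\nabla\phi(G)]$. ∎

**Lemma 2:** *Let $t\to0^+$, and let $\phi_t\in\mathcal C$ be uniformly bounded on $\mathbb B$. Let $z_t$ be a $\phi_t$-centre of a density $(1+h_t)\gamma+o(t^2)$, where $|h_t(u)|\le\varepsilon_t\,t\,(1+|u|)$ and $\varepsilon_t\to0$. Then $E\Delta_{\phi_t}(G;z_t)=o(t^2)$.*

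**Proof:** By (A.1) and (A.2), the convex functions $g=\phi_t(\cdot-z_t)$ have a common polynomial bound. Put $f=g-\phi_t$ and $D=Ef(G)=E\Delta_{\phi_t}(G;z_t)$. The convexity inequality $g(u+v)\ge\phi_t(u)+\nabla\phi_t(u)\cdot(v-z_t)$ can be written, for almost every $u$, as
$$-\nabla f(u)\cdot v\le[g(u+v)-g(u)-\nabla g(u)\cdot v]+[f(u)+\nabla\phi_t(u)\cdot z_t].$$
Both brackets are nonnegative. At $u=G$ the first has mean $O(|v|^2)$. The second has mean $D$, because $\nabla\phi_t$ is odd. Taking for $v$ the coordinate vectors multiplied by $\pm t$ gives $E|\nabla f(G)|\le C(t+D/t)$.

We also have
$$E\big[(1+|G|)\,|f(G)-D|\big]\le C\,E|\nabla f(G)|.$$
To see this, reduce to $\Sigma=I$. In dimension one it follows from $\int_a^\infty(1+s)\gamma(s)\,ds\le C\gamma(a)$ for $a\ge0$. In general, let $E_i$ be integration in the $i$th coordinate, and use
$$E|f-D|\le\sum_iE|f-E_if|,\qquad E|G_i||f-D|\le E|G_i||f-E_if|+E|f-D|.$$

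Since $z_t$ costs no more than $0$,
$$D(1+Eh_t)\le\big|E[(f-D)h_t]\big|+o(t^2)\le C\varepsilon_t(t^2+D)+o(t^2).$$
Hence $D=o(t^2)$. ∎

The next lemma extracts a non-quadratic perturbation from a possibly rough prior. The choice of a scale of maximal weighted oscillation is borrowed from blow-up proofs of regularity estimates, such as [10].

**Lemma 3:** *Let $\ell$ be locally Hölder and not locally quadratic on an open subset of $V$, and let $\rho\in\mathcal C$ be definite. There are points $a_m$, invertible matrices $B_m$, numbers $t_m,\delta_m\to0^+$, quadratics $Q_m$ whose Hessians tend to $0$, and a continuous non-quadratic $h$ of polynomial growth, with the following properties. The functions $\rho(B_m\cdot)/t_m$ converge to a definite element of $\mathcal C$, and*
$$e^{\alpha[\ell(a_m+B_mu)-Q_m(u)]}\gamma(u)=(1+\alpha\delta_mh(u))\gamma(u)+o(\delta_m)\tag{A.4}$$
*for every Gaussian density $\gamma$, of any mean, and every $\alpha>0$ for which $e^{\alpha\ell}$, extended by zero, is tempered. On any given ball the left side is eventually positive.*

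**Proof:** Let $S_t=\{\rho\le t\}$. By (A.1), $ct\,\mathbb B\subset S_t\subset Ct^{1/P}\mathbb B$ for $t\le1$. Take an open ball $U_0$ on which $\ell$ is not quadratic, and a larger concentric closed ball $U$ on which it is Hölder.

A *cell* is a pair $J=(a,t)$ with $a+S_t\subset U$. Let $\omega(J)$ be the uniform distance on $a+S_t$ from $\ell$ to the quadratics. Then $\omega(J)\le Ct^\beta$ for some $\beta\in(0,1]$.

For every small $\tau$ there is a cell $J_0=(a_0,\tau)$ with $a_0\in U_0$ and $\omega(J_0)\ge\tau^4$. Otherwise, along a sequence $\tau\to0$, the third differences of $\ell$ with steps $c\tau v/3$, $|v|\le1$, would be $O(\tau^4)$ on $U_0$. Then every $\partial_v^3\ell$ would vanish there.

For two cells put
$$d(J,J')=t+t'+\rho(a-a'),\qquad W(J,J')=(t/t')^\beta\,\big(d(J,J')/t'\big)^5 .$$
By (A.1), $d(J',J_0)\le C\,d(J',J)\,d(J,J_0)/t$, so $W(J',J_0)\le C\,W(J',J)W(J,J_0)$. The ratio $\omega(J)/W(J,J_0)$ is bounded in $J$. Choose $J=(a,t)$ at which it is at least half its supremum, and put $\delta=\omega(J)$. Then, for all cells $J'$,
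$$Ct^\beta\ge\delta\ge\tfrac1{64}\,t^\beta\,d(J,J_0)^5\,\tau^{-1-\beta},\qquad\omega(J')\le C\delta\,W(J',J).\tag{A.5}$$
As $\tau\to0$, the first pair of inequalities gives $d(J,J_0)\to0$. So $t\to0$, the point $a$ stays away from $\partial U$, and eventually $\delta\ge t^6$.

Let $B$ be a John matrix of $S_t$. Let $Q$ be a best quadratic approximation of $\ell(a+B\,\cdot)$ on $B^{-1}S_t$, and put $h_\tau=[\ell(a+B\,\cdot)-Q]/\delta$. Then $|h_\tau|\le1$ on $\mathbb B$, and the distance from $h_\tau$ to the quadratics on $\sqrt n\,\mathbb B$ is at least $1$. Also $Q-\ell(a)\to0$ on $\mathbb B$, and hence coefficientwise.

Apply (A.5) to $J'=(a,R^Pt)$, where $R\ge1$ and $R^Pt\le c$. On $R\mathbb B$ the function $h_\tau$ is then within $CR^{6P}$ of a quadratic. That quadratic is $O(R^{6P})$ on $\mathbb B$, so
$$|h_\tau|\le CR^{6P+2}\quad\text{on }R\mathbb B .$$
Next apply (A.5) to $J'=(a+Bu,\varepsilon t)$, with $|u|\le R$ and $\varepsilon\le1$. On $u+\varepsilon\mathbb B$ the function $h_\tau$ is within $C_R\varepsilon^\beta$ of a quadratic bounded by $C_R$. This gives equicontinuity on bounded sets. Along a subsequence, $\rho(B\,\cdot)/t$ converges and $h_\tau\to h$ locally uniformly. The limit $h$ has polynomial growth and is not quadratic.

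Finally take $R=t^{-\kappa}$, with $\kappa>0$ so small that $R^Pt\to0$ and $\delta R^{6P+2}\to0$. On $R\mathbb B$, (A.4) follows by dominated convergence. Outside it, use
$$\int(1+|u|)^{-M}e^{\alpha\ell(a+Bu)}du\le C/|\det B|\le Ct^{-n}.$$
Every moment of either side of (A.4) over $|u|>R$ is then $O(t^{-n}e^{-cR^2})=o(t^6)$, which is $o(\delta)$. ∎

### A.3 Proof of (b)

Fix $k$ and write $\alpha=\alpha_k$.

**Step 1: $\ell_k-\alpha\ell$ is constant.** Suppose that $v=\alpha^{-1}\nabla\ell_k(x_0)-\nabla\ell(x_0)\ne0$ at a point where both functions are differentiable. Along some sequence $t\to0$, the functions $\phi_t=\rho(t\,\cdot)/\max_{\mathbb B}\rho(t\,\cdot)$ converge to some $\phi\ne0$. The vectors $\Sigma v$, with $\Sigma$ positive definite, span $V$. So we can choose $\Sigma$ with $\phi(\Sigma v)>0$.

Put $x=x_0+tu$ and use (S) with $q=\frac12u^t\Sigma^{-1}u+t\nabla\ell(x_0)\cdot u$. Let $z_t$ be the common centre in the variable $u$. Up to constant factors, $e^{\ell-q}$ and $e^{\ell_k-\alpha q}$ are the densities of $\mathcal N(0,\Sigma)$ and $\mathcal N(t\Sigma v,\Sigma/\alpha)$ multiplied by $1+o(t)|u|$, uniformly on $|u|\le t^{-1/2}$. The priors being tempered, the remaining region contributes $O(t^{-n}e^{-c/t})$ to each moment. Lemma 2 gives
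$$E\Delta_{\phi_t}(G;z_t)=o(t^2),\qquad E\Delta_{\phi_t}\big(kG/\sqrt\alpha\,;\,k(t\Sigma v-z_t)\big)=o(t^2).$$

Let $b=\min(1,k/\sqrt\alpha)$ and $\Phi_t(z)=E\Delta_{\phi_t}(bG;z)$. The density of $bG$ is bounded by a multiple of each of the densities of $G$ and $kG/\sqrt\alpha$. Hence $\Phi_t$ is $o(t^2)$ at $z_t$ and at $k(t\Sigma v-z_t)$. By convexity it is $o(t^2)$ at $\frac k{k+1}t\Sigma v$.

But $\Phi_t$ is even, vanishes at $0$, and converges locally in $C^2$ to $E\Delta_\phi(bG;\cdot)$. This contradicts (A.3). So $\nabla\ell_k=\alpha\nabla\ell$ almost everywhere, and the claim follows because $\Omega$ is connected.

**Step 2: reduction to a cubic.** By Step 1, $e^{\alpha\ell}$ is tempered. Take the objects of Lemma 3, with $\phi=\lim\rho(B_m\cdot)/t_m$. For $b\in V$ and large $m$, use (S) with
$$q(a_m+B_mu)=Q_m(u)+\tfrac12(u-b)^t\Sigma^{-1}(u-b).$$
Applying Lemma 1 to the two laws gives
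$$Z(\phi,\Sigma,f)=\alpha\,Z\big(\phi(k\,\cdot),\Sigma/\alpha,f\big)\quad\text{for all }\Sigma,\tag{A.6}$$
for every translate $f=h(b+\cdot)$.

Relation (A.6) is linear in $f$. It holds for quadratics, since both sides vanish for even $f$ and equal $\Sigma\xi$ for $f=\xi\cdot u$. It passes to limits if the limiting cost is definite and the functions $f$ have a common polynomial bound. It is also preserved by $(\phi,f)\mapsto(c\,\phi\circ B,f\circ B)$, because
$$Z(c\,\phi\circ B,\Sigma,f\circ B)=B^{-1}Z(\phi,B\Sigma B^t,f).\tag{A.7}$$

We claim that (A.6) holds for some definite $\phi$ and some cubic form $T\neq0$. If $h$ is a polynomial, finite differences reduce it to degree exactly three, and we keep the cubic part.

Otherwise the Fourier transform $\widehat h$ has a point $\xi\ne0$ in its support (a support argument of this kind is used in [5]). For fixed $\Sigma$, the difference of the two sides of (A.6) is $\int\kappa f$, where $\kappa$ is odd with Gaussian decay. Thus $\kappa*h=0$, so $\widehat\kappa\,\widehat h=0$ and $\widehat\kappa(\xi)=0$. Hence (A.6) holds for $f=\xi\cdot u-\sin(\xi\cdot u)$.

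Let $B$ be a John matrix of $\{\phi\le t\}$, and let $t\to0$. Along a subsequence, $\phi\circ B/t$ has a definite limit, and $f\circ B/|B^t\xi|^3$ tends to $(\xi_0\cdot u)^3/6$ with $|\xi_0|=1$. This proves the claim.

**Step 3: $\alpha=1$.** By (A.7), $Z(\phi(t\,\cdot),\Sigma,T)=t^{-4}Z(\phi,t^2\Sigma,T)$. With $\lambda=k/\sqrt\alpha$, relation (A.6) becomes $Z(\phi(\lambda\,\cdot),\Sigma,T)=\alpha Z(\phi,\Sigma,T)$. Since this holds for all $\Sigma$, it can be iterated:
$$Z(\phi(\lambda^j\cdot),\Sigma,T)=\alpha^jZ(\phi,\Sigma,T)\qquad(j\in\mathbb Z).$$
If $\alpha\ne1$, let $j\to\pm\infty$ so that $\alpha^j\to0$. Normalized on $\mathbb B$, the functions $\phi(\lambda^j\cdot)$ have a cluster point $\psi\ne0$, and their matrices $H$ are bounded. Therefore $E[T(G)\nabla\psi(G)]=0$ for every $\Sigma$.

Differentiating with respect to $\Sigma^{-1}$ shows that all moments of even order of $T\,\nabla\psi\,e^{-|u|^2/2}$ vanish. Those of odd order vanish by parity. Hence $T\,\nabla\psi=0$ almost everywhere and $\psi=0$, a contradiction. So $\alpha=1$, which with Step 1 is (H1). ∎

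### A.4 Laws carried by a line

By (b), all dilates of $\rho$ have a common centre for each $e^{\ell-q}$. From now on, $s$ is a standard normal scalar with density $\gamma$.

Let $w\ne0$, and let $f$ be continuous on $\mathbb R$ with polynomial growth. A *test with direction $w$ and profile $f$* consists of numbers $\delta_m\to0^+$, nonnegative densities $\nu_m=(1+\delta_mf)\gamma+o(\delta_m)$ which are positive on $[-1,1]$, and points $z_m\in V$ which minimize
$$F_m^\phi(z)=\int\phi(z-sw)\,\nu_m(s)\,ds$$
for every dilate $\phi$ of $\rho$. We say that $w$ is *tested* if, for some non-quadratic $h$, every $h(b+c\,\cdot)$ with $b\in\mathbb R$ and $c>0$ is the profile of a test with direction $w$.

**Lemma 4:** *Every direction which is not Gaussian is tested.*

**Proof:** Write $x=v+sw$ with $v\perp w$. The set of $v$ for which $s\mapsto\ell(v+sw)$ is not locally quadratic is nonempty. It is open, because a nonzero third difference on a segment of $\Omega$ persists under small translations. It therefore contains a Lebesgue point $v_0$ of the locally integrable map
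$$v\mapsto\pi_1(v+\cdot\,w)\in L^1\big((1+|s|)^{-M}ds\big).$$
Put $g(s)=\ell(v_0+sw)$. Take $q=q_0(s)+|v-v_0|^2/\varepsilon^2$, with $q_0$ a strictly convex quadratic. As $\varepsilon\to0$, the normalized law $e^{\ell-q}$ converges, with all its moments, to the law on the line $v_0+\mathbb Rw$ with density proportional to $e^{g-q_0}$. The common centres are bounded by (A.2), and any cluster point is a common centre of this limit.

Apply Lemma 3 to $g$, with the cost $|s|$ and $B_m=t_m$. Substitute $s=a_m+B_m(b+cs')$ and choose $q_0(s)=Q_m(b+cs')+s'^2/2$. An affine change of variable translates and rescales the centre, and only permutes the dilates of $\rho$. By (A.4) we obtain a test with profile $h(b+c\,\cdot)$. ∎

Let $\mathcal K$ be the set of $\phi\in\mathcal C$ such that, in every test, each $z_m$ minimizes $F_m^{\phi(t\,\cdot)}$ for all $t>0$. It is a closed convex cone, stable under dilations. It contains $\rho$ and the definite function
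$$\Psi(u)=E\rho(su).$$
Each derivative $\partial_\zeta^l\Psi(e^\zeta u)$ is the mean of $\rho(se^\zeta u)$ against a polynomial in $s$. It is therefore continuous in $(\zeta,u)$ and bounded by $C_l\Psi(e^\zeta u)$.

It is enough to prove (H2) for $\Psi$. Indeed, if $\Psi=\sum_jN_j(u_j)^{p_j}$, then uniqueness of the Laplace transform on each ray gives $\rho=\sum_jN_j(u_j)^{p_j}/E|s|^{p_j}$.

**Lemma 5:** *If $w$ is tested, there is $\eta\in V$ such that*
$$\frac{d}{d\varepsilon}\Psi\big(e^\zeta(w+\varepsilon\eta)\big)\Big|_{\varepsilon=0}=\partial_\zeta^2\,\Psi(e^\zeta w)\qquad(\zeta\in\mathbb R),\tag{A.8}$$
*and $\eta-pw\in\ker\phi$ for every $\phi\in\mathcal K$ which is homogeneous of some degree $p$.*

**Proof:** Consider a test with profile $f$. For $z\ne0$ we have $\Delta_\rho(sw;z)>0$ near $s=0$. So $0$ is the only minimizer of $E\rho(z-sw)$, and $z_m\to0$.

*Dilates of $\rho$.* Let $\phi=\rho(e^\zeta\cdot)$, and put
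$$\psi(s)=\phi(sw),\quad \Delta_m(s)=\Delta_\phi(sw;z_m),\quad d_m(s)=\tfrac12[\phi(sw+z_m)-\phi(sw-z_m)].$$
From $F_m^\phi(z_m)\le F_m^\phi(0)$ and $z_m\to0$ we get $E\Delta_m=o(\delta_m)$. The same holds for $\phi(2\,\cdot)$. Since $|s|\gamma(s)\le C\gamma(s/2)$ and $\Delta_\phi(u;z)\le\Delta_\phi(u;2z)$, it follows that $E[|s|\Delta_m]=o(\delta_m)$.

Let $\psi_m(s)=\phi(sw-z_m)$. Stationarity in the direction $w$ gives $\int\psi_m'\nu_m=0$. Integration by parts and parity give $E\psi_m'=E[s\psi_m]=-E[sd_m]$. Hence
$$E[sd_m]=\delta_mE[f\psi']+o(\delta_m).$$
By convexity, the one-sided derivative of $\phi$ at $sw$ in the direction $\pm sz_m$ is at most $\pm sd_m+|s|\Delta_m$. Taking means, we see that every subgradient $\xi$ of $\Psi(e^\zeta\cdot)$ at $w$ satisfies $|\xi\cdot z_m-E[sd_m]|\le E[|s|\Delta_m]$. So
$$\xi\cdot z_m/\delta_m\to E[f\psi'].\tag{A.9}$$

*Homogeneous elements.* Let $\phi=N^p\in\mathcal K$. If $N(w)=0$, then $F_m^\phi$ is a positive multiple of $\phi$, so $z_m\in\ker\phi$.

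Otherwise normalize $N(w)=1$, and take a linear form $\lambda$ with $|\lambda|\le N$ and $\lambda(w)=1$. Put $c_m=\lambda(z_m)$. Then
$$N(z_m-sw)\ge|c_m-s|=N(c_mw-sw).$$
By minimality of $z_m$, the number $c_m$ is a $|\cdot|^p$-centre of $\nu_m$, and equality holds $\nu_m$-almost everywhere, hence on all of $[-1,1]$. By Lemma 1,
$$c_m/\delta_m\to Z_p(f):=E\big[f(s)|s|^{p-1}\operatorname{sign}s\big]\big/E|s|^p .$$
For large $m$ we may thus take $s=c_m$ in the equality, and we get $z_m-c_mw\in\ker\phi$. In both cases,
$$\xi\cdot z_m/\delta_m\to Z_p(f)\,\xi\cdot w\qquad(\xi\perp\ker\phi).\tag{A.10}$$

*Choice of the profile.* Consider the linear system in $\eta$ which sets each $\xi\cdot\eta$ equal to the corresponding right side of (A.9) or (A.10). As $V$ has finite dimension, this system is solvable exactly when its right sides obey all the finite linear relations between the vectors $\xi$. The functions $f$ for which it is solvable therefore form a vector space, closed under pointwise limits with a common polynomial bound.

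By (A.9) and (A.10) this space contains every $h(b+c\,\cdot)$. It contains $1$ and $s^2$, with $\eta=0$, and it contains $s$, with $\eta=w$. It also contains $\bar h(b+c\,\cdot)$, where $\bar h$ is any convolution of $h$ with a smooth function of compact support. We can choose $\bar h$ and $b$ with $\bar h'''(b)\ne0$. Taylor's formula as $c\to0$ then shows that the space contains $s^3$.

Take $f=s^3-s$. Then $Z_p(f)=p$, and
$$E[f\psi']=E[(s^2-1)\,s\psi'(s)]=\partial_\zeta^2\Psi(e^\zeta w).$$
A solution $\eta$ gives this same value on all subgradients, so the two-sided derivative in (A.8) exists and equals it. ∎

### A.5 Proof of (c)

Fix $u_0\ne0$. The elements of $\mathcal K$ which are balanced with the same constant as $\rho$, and satisfy $\phi(u_0)=1$, form a nonempty compact convex set. The continuous map $\phi\mapsto\phi(t\,\cdot)/\phi(tu_0)$ preserves this set, so it has a fixed point by the Schauder–Tychonoff theorem.

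For $t=2^{1/2^j}$, the sets of fixed points are compact and decrease with $j$. A point of their intersection is definite and homogeneous of some degree $p$.

Lemma 5 now gives $\eta=pw$ for every tested $w$. Equation (A.8) becomes $p\,\partial_\zeta\Psi(e^\zeta w)=\partial_\zeta^2\Psi(e^\zeta w)$. Since $\Psi(0)=0$, we get $\Psi(tw)=t^p\Psi(w)$.

As $\ell$ is not quadratic, the cubic form $w\mapsto\langle\partial_w^3\ell,\chi\rangle$ is nonzero for some smooth $\chi$ of compact support. The tested directions are thus dense by Lemma 4. So $\Psi$ is homogeneous, and hence a power of a norm. ∎

### A.6 Proof of (d)

By Lemma 4, every direction is tested. We use only this fact and Widder's theorem [11]: *a nonnegative solution of $U_\tau=U_{\zeta\zeta}$ on $\mathbb R\times(-\infty,\tau_0)$ has the form $\int e^{a\zeta+a^2\tau}\mu(da)$ for a positive measure $\mu$.*

**Lemma 6:** *For each $u\in V$ there is a unique finite positive measure $\mu_u$ on $[1,P]$ with $\Psi(e^\zeta u)=\int e^{a\zeta}\mu_u(da)$. Given finitely many homogeneous $\phi_i\in\mathcal K$ of degrees $p_i$, there are points $u(\tau)$, $\tau\in\mathbb R$, such that*
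$$\mu_{e^\zeta u(\tau)}=e^{a\zeta+a^2\tau}\mu_u,\qquad u(\tau)-e^{p_i\tau}u\in\ker\phi_i .\tag{A.11}$$

**Proof:** The vector $\eta$ need not depend continuously on $w$, so we use Euler polygons in the manner of Nagumo [12]. Form a sequence $(f_l,g_l)$ of pairs of continuous functions on $V$, with $f_1=\Psi$, consisting of

- the pairs $\big(\Psi(e^\zeta\cdot),\partial_\zeta^2\Psi(e^\zeta\cdot)\big)$ for rational $\zeta$;
- the pairs of linear forms $(\xi,p_i\xi)$, with $\xi$ in a basis of $(\ker\phi_i)^\perp$.

Fix $C_0$ with $|g_1|\le C_0\Psi$. By Lemma 5, at every $w$ there is an $\eta$ along which each $f_l$ has derivative $g_l(w)$. At $w=0$ we take $\eta=0$.

Fix an integer $j$. For each $w$ there are $\lambda\in(0,1/j)$ and $w'=w+\lambda\eta$ such that
$$|f_l(w')-f_l(w)-\lambda g_l(w)|<\lambda/j\qquad(l\le j).$$
The same pair $(\lambda,w')$ satisfies these inequalities for all points near $w$. So finitely many pairs serve on the compact set $\{\Psi+1\le(\Psi(u)+1)e^{(C_0+1)j}\}$.

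Start at $u$, wait for the time $\lambda$, jump to $w'$, and repeat. This defines a step function $u_j$ on $[0,j]$ with
$$\Psi(u_j(\tau))+1\le(\Psi(u)+1)e^{(C_0+1)\tau}.$$
Do the same for negative times, using $-\eta$. Then, locally uniformly in $\tau$,
$$f_l(u_j(\tau))=f_l(u)+\int_0^\tau g_l(u_j(\tau'))\,d\tau'+o(1)\qquad(j\to\infty).$$

By the Arzelà–Ascoli theorem, all the $f_l\circ u_j$ converge along one subsequence. For each $\tau$, let $u(\tau)$ be a cluster point of $u_j(\tau)$ along it. All such cluster points give the same function $U(\zeta,\tau)=\Psi(e^\zeta u(\tau))$ and the same values of the linear forms. Hence $g_l(u_j(\tau))\to g_l(u(\tau))$, and the integral equations pass to the limit.

They give $\xi\cdot u(\tau)=e^{p_i\tau}\xi\cdot u$, and $U_\tau=U_{\zeta\zeta}$ on $\mathbb R^2$. Widder's theorem and uniqueness of Laplace transforms give $\mu_u$ and (A.11). The support lies in $[1,P]$ by (A.1). ∎

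The measure $\mu_u$ is weakly continuous in $u$, because its Laplace transform is continuous in $u$. We now prove (H2) for $\Psi$ by induction on $\dim V$.

**Step 1: the lowest exponent.** Let $p_1$ be the smallest point in the supports of the $\mu_u$, as $u$ runs over a basis. By (A.1), $\Psi(tu)=O(t^{p_1})$ as $t\to0$ for every $u$. So all the $\mu_u$ are carried by $[p_1,P]$, and
$$\phi_1(u):=\mu_u(\{p_1\})=\lim_{t\to0}t^{-p_1}\Psi(tu)$$
is a homogeneous element of $\mathcal K$.

Put $K=\ker\phi_1$, and let $V_1$ be the set of $u$ for which $\mu_u$ is carried by $\{p_1\}$. This means that $t^{-p_1}\Psi(tu)$ is bounded for $t>0$, so $V_1$ is a subspace by (A.1). Clearly $V_1\cap K=0$.

To see that $V_1\ne0$, take $u$ with $p_1\in\operatorname{supp}\mu_u$. For $T>0$, choose $b_T$ so that $e^{Ta(b_T-a)}\mu_u$ has mass one. Then $\limsup_{T\to\infty}b_T\le p_1$. For large $T$, the slope of $a(b_T-a)$ is therefore at most $-p_1/2$ on $[p_1,P]$, and these measures concentrate at $p_1$. They are the measures of the points $e^{Tb_T}u(-T)$ of the compact set $\{\Psi=1\}$. Any cluster point is a nonzero element of $V_1$.

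For any $u$, the point $e^{p_1T}u(-T)$ lies in $u+K$ by (A.11). Its measure $e^{-Ta(a-p_1)}\mu_u$ tends to the restriction of $\mu_u$ to $\{p_1\}$. A cluster point thus lies in $V_1\cap(u+K)$. Hence $V=V_1\oplus K$, and $\phi_1(u)=\Psi(u_1)$, where $u_1$ is the component in $V_1$.

**Step 2: finitely many exponents.** We saw in the proof of Lemma 5 that a test with $w\in K$ has all its $z_m$ in $K$. So every direction of $K$ is tested for $\rho|_K$. By induction, $K=V_2\oplus\dots\oplus V_r$, and $\Psi|_K$ has the form (H2) with exponents $p_2<\dots<p_r$. These exceed $p_1$, since $\phi_1=0$ on $K$.

From now on $u_j$ denotes the component of $u$ in $V_j$. By (A.1) and $\Psi(u_1)=\phi_1(u)\le\Psi(u)$,
$$c\sum_j\Psi(u_j)\le\Psi(u)\le C\sum_j\Psi(u_j)\qquad(u\in V).\tag{A.12}$$

Let $a_0\in\operatorname{supp}\mu_u$ and $v_T=e^{2a_0T}u(-T)$. The measure of $v_T$ is proportional to $e^{-T(a-a_0)^2}\mu_u$, so $\Psi(e^\zeta v_T)/\Psi(v_T)\to e^{a_0\zeta}$. Apply (A.12) to $e^\zeta v_T$ and pass to a subsequence. We obtain numbers $c_j\ge0$ such that $\sum_jc_je^{p_j\zeta}$ is comparable to $e^{a_0\zeta}$ on the whole real line. This forces $a_0$ to be one of the $p_j$. Therefore
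$$\Psi(tu)=\sum_{j=1}^rt^{p_j}\phi_j(u),\qquad\phi_j(u):=\mu_u(\{p_j\}).\tag{A.13}$$
The $\phi_j$ are continuous, nonnegative and homogeneous, and $\phi_j(u)=\Psi(u_j)$ on $K$.

**Step 3: separation of the variables.** We show, for $j=r,r-1,\dots,2$, that $\phi_j(u)=\Psi(u_j)$ on all of $V$ and that $\phi_j\in\mathcal K$. Assume this for all larger indices.

Fix $y\in\bigoplus_{i>j}V_i$, and let $L=y+\bigoplus_{i\le j}V_i$. On $L$ we have
$$\phi_j(u)=\lim_{t\to\infty}t^{-p_j}[\Psi(tu)-\Psi(ty)],$$
so $\phi_j$ is convex on $L$.

For $v\in V_1$, put $w_T=e^{-p_1T}v+\sum_{i>j}e^{-p_iT}y_i$. Let $2\le l\le j$. Applying (A.12) and (A.13) to $e^{2p_lT}w_T$ gives
$$e^{p_l^2T}\phi_l(w_T)\le C\sum_{i=1\text{ or }i>j}e^{-(p_i-p_l)^2T}\longrightarrow0 .$$
Use Lemma 6 from the starting point $w_T$, with $\phi_1$ and the $\phi_i$, $i>j$. The point $w_T(T)$ lies in $L$, has first component $v$, and satisfies $\phi_l(w_T(T))=e^{p_l^2T}\phi_l(w_T)$. These points are bounded, by (A.13). A cluster point $u^v\in L$ has first component $v$ and satisfies
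$$\phi_2(u^v)=\dots=\phi_j(u^v)=0 .$$

As $R\to\infty$, the points $u^{Rv}/R$ have first component $v$, and every $\phi_i$ with $i\ge2$ tends to zero on them. They are therefore bounded, and their cluster points lie in $V_1$. So $u^{Rv}/R\to v$. For $u\in L$, convexity gives
$$\phi_j\big((1-R^{-1})u+R^{-1}u^{Rv}\big)\le\phi_j(u),$$
and in the limit $\phi_j(u+v)\le\phi_j(u)$. Since $v$ and $y$ are arbitrary, $\phi_j$ is constant along $V_1$. Thus $\phi_j(u)=\phi_j(u-u_1)=\Psi(u_j)$, and in particular $\phi_j\in\mathcal C$.

In any test, $z_m$ minimizes $\sum_it^{p_i}F_m^{\phi_i}$ for every $t>0$. On $z_m+V_j$ the terms with $i>j$ are constant. Dropping them, dividing by $t^{p_j}$ and letting $t\to\infty$, we find that $z_m$ minimizes $F_m^{\phi_j}$ on $z_m+V_j$. This function depends only on the component in $V_j$, so $z_m$ minimizes it on $V$. Hence $\phi_j\in\mathcal K$.

With (A.13), we conclude that $\Psi(u)=\sum_j\Psi(u_j)$, where $\Psi|_{V_j}$ is definite and homogeneous of degree $p_j$. This is (H2). ∎

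## References

1. A. Mohammad-Djafari and J. Idier, "A scale invariant Bayesian method to solve linear inverse problems," arXiv:physics/0111125.
2. S. Brette, J. Idier and A. Mohammad-Djafari, "Scale invariant Markov models for Bayesian inversion of linear inverse problems," arXiv:physics/0111124.
3. T. S. Ferguson, "Location and scale parameters in exponential families of distributions," *Ann. Math. Statist.* 33 (1962), 986–1001.
4. C. Bouman and K. Sauer, "A generalized Gaussian image model for edge-preserving MAP estimation," *IEEE Trans. Image Process.* 2 (1993), 296–310.
5. L. P. Barnes, A. Dytso, J. Liu and H. V. Poor, "$L^1$ estimation: on the optimality of linear estimators," arXiv:2309.09129.
6. L. P. Barnes, A. Dytso, J. Liu and H. V. Poor, "Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise," arXiv:2401.16701.
7. A. L. Rukhin, "Universal Bayes estimators," *Ann. Statist.* 6 (1978), 1345–1351.
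8. N. Nolde and J. F. Ziegel, "Elicitability and backtesting: perspectives for banking regulation," arXiv:1608.05498.
9. T. Fissler and J. F. Ziegel, "Order-sensitivity and equivariance of scoring functions," arXiv:1711.09628.
10. L. Simon, "Schauder estimates by scaling," *Calc. Var. Partial Differential Equations* 5 (1997), 391–407.
11. D. V. Widder, "The role of the Appell transformation in the theory of heat conduction," *Trans. Amer. Math. Soc.* 109 (1963), 121–134.
12. M. Nagumo, "Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen," *Proc. Phys.-Math. Soc. Japan* 24 (1942), 551–559.
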